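# How Long Dykstra's Algorithm Can Take to Close Its Duality Gap

Claude

*Autonomous unpublished manuscript*

Dykstra's algorithm projects a vector onto an intersection of $r$ closed convex cones. We ask how many cycles can pass, in the worst case over all cones and dimensions, before the current iterate satisfies the optimality conditions to a relative tolerance $\epsilon$. For each fixed $r\ge2$ the number is exponential, with an exponent of order $r/\epsilon$ as $\epsilon\to0$. For two cones it is $\exp\{(1+o(1))/\epsilon\}$. If only near feasibility and an upper bound on the duality gap are required, there is a threshold: the number of cycles is polynomial in $1/\epsilon$ for $r\le3$ and exponential for $r\ge4$. The examples are polyhedral cones, depending on $\epsilon$, in dimension $O(\log(1/\epsilon))$.

KEY WORDS: Restricted least squares; Cyclic projections; Convex cones; Duality gap; Stopping rules; Hardy's inequality; Lower bounds.

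## 1. INTRODUCTION

Dykstra (1983) proved that his cyclic algorithm converges for every finite family of closed convex cones. In this generality the distance to the solution obeys no uniform rate, as two lines at a small angle show. The optimality conditions, however, can be checked during the computation, and one may ask how soon they must be nearly satisfied.

The difficult condition is orthogonality of fit and residual. Dykstra obtains it along a subsequence, from a lemma on square summable sequences (his Lemma A.1). Boyle and Dykstra (1986) extended the argument to convex sets, and Pinto (2023) made it quantitative, with bounds at least exponential in the reciprocal of the tolerance. We show that an exponential cannot be avoided, find the order of its exponent, and find the exact constant for two cones. For a one-sided version of the condition, we show that exponential behavior begins at exactly four cones.

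Faster rates are known under further assumptions, with constants that depend on the problem. They cover polyhedra (Deutsch and Hundal 1994), problems with dual solutions and bounded multipliers (Pang 2017), and sets satisfying regularity conditions (Wang and Pong 2024). Birgin and Raydan (2005) and Bauschke et al. (2020) study stalling of the iterates, and the former propose stopping rules that detect it. The algorithm is block coordinate ascent on a dual problem (Han 1988; Gaffke and Mathar 1989), and Sun and Ye (2021) showed that a cyclic order can cost a polynomial factor for coordinate descent on quadratics. We know of no earlier exponential lower bound for the tests considered here.

## 2. NOTATION AND BACKGROUND MATERIAL

Positive weights can be absorbed into the coordinates, so we use the ordinary inner product on $R^d$. Let $K_1,\ldots,K_r$ be closed convex cones, let $K_i^*=\{y:(y,x)\le0\text{ for all }x\in K_i\}$, and let $g^*$ be the projection of $g\neq0$ onto $K=\cap K_i$.

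Starting from $g_{0,r}=g$ and $y_{0,i}=0$, cycle $n$ sets $g_{n,0}=g_{n-1,r}$ and then, for $i=1,\ldots,r$,

$$g_{n,i}=P(g_{n,i-1}+y_{n-1,i}\mid K_i),\qquad y_{n,i}=g_{n,i-1}+y_{n-1,i}-g_{n,i}.$$

The $y_{n,i}$ are the negatives of Dykstra's increments. Recall that $P(p+y\mid K_i)=p$ if and only if

$$p\in K_i,\qquad y\in K_i^*,\qquad (y,p)=0. \tag{2.1}$$

Write

$$x_n=g_{n,r},\qquad \delta_n=\max_i\operatorname{dist}(x_n,K_i),\qquad c_n=(g-x_n,x_n).$$

Since $g-x_n=\sum_i y_{n,i}$ always lies in $K^*$, we have $x_n=g^*$ exactly when $\delta_n=c_n=0$. Also $(x_n,g^*)\ge(g,g^*)=\|g^*\|^2$, so $\|x_n\|\ge\|g^*\|$. Hence

$$\|g-x_n\|^2=\|g\|^2-\|x_n\|^2-2c_n\le\|g-g^*\|^2-2c_n. \tag{2.2}$$

Thus $-2c_n$ is the duality gap: the residual sum of squares minus the dual bound $\|g\|^2-\|x_n\|^2$. It may have either sign, because $x_n$ need not be feasible.

We consider the *two-sided test*

$$\delta_n\le\epsilon\|g\|,\qquad |c_n|\le\epsilon\|g\|^2, \tag{2.3}$$

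and the *one-sided test*

$$\delta_n\le\epsilon\|g\|,\qquad -c_n\le\epsilon\|g\|^2. \tag{2.4}$$

By (2.2), either test certifies that the residual sum of squares exceeds the optimal value by at most $2\epsilon\|g\|^2$. Let $N_r(\epsilon)$ be the supremum, over $d$, the cones, and $g$, of the first $n\ge1$ satisfying (2.3). Define $N_r^+(\epsilon)$ in the same way from (2.4). These quantities concern the current iterate only; we make no claim about rules that combine different cycles.

Three relations will be used repeatedly. Put $v_{n,i}=y_{n,i}-y_{n-1,i}=g_{n,i-1}-g_{n,i}$. Form $Y_n=(y_{n,i})_i$ and $V_n=(v_{n,i})_i$ in $R^{rd}$, and define

$$A(Y,V)=-\sum_{i<j}(y_i,v_j).$$

By (2.1), $(g_{n,i},v_{n,i})\ge0$. Expanding $\|g_{n,i}+v_{n,i}\|^2$ and summing gives

$$\|V_n\|^2\le\|x_{n-1}\|^2-\|x_n\|^2,\qquad \sum_n\|V_n\|^2\le\|g-g^*\|^2. \tag{2.5}$$

Next, $g_{n,i}=x_n+\sum_{j>i}v_{n,j}$, so

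$$(g-x_m,x_n)-A(Y_m,V_n)=\sum_i(y_{m,i},g_{n,i})\le0,$$

with equality when $m=n$. Therefore

$$c_n=A(Y_n,V_n). \tag{2.6}$$

Since $(x_n-x_m,x_n)\ge\frac12(\|x_n\|^2-\|x_m\|^2)$, we also obtain

$$A(Y_m-Y_n,V_n)\ge\frac12\sum_{k=n+1}^m\|V_k\|^2,\qquad m\ge n. \tag{2.7}$$

## 3. THE GENERAL BOUNDS

Our main result is the following.

**Theorem 3.1.** Fix $r\ge2$ and let $\epsilon\to0$.

(a) For the two-sided test,

$$\max\{1,r/240\}-o(1)\le\epsilon\log N_r(\epsilon)\le r-1+o(1).$$

In particular, $N_2(\epsilon)=\exp\{(1+o(1))/\epsilon\}$.

(b) If $r\le3$, then $N_r^+(\epsilon)\le C\epsilon^{-300}$ for $0<\epsilon\le1$, where $C$ is an absolute constant.

(c) If $r\ge4$, then

$$r/240-o(1)\le\epsilon\log N_r^+(\epsilon)\le r-1+o(1).$$

We have not tried to optimize the numbers 240 and 300. Part (b) is proved in the Appendix. The upper bounds in (a) and (c) come from replacing Dykstra's lemma by Hardy's inequality.

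**Theorem 3.2.** For arbitrary closed convex cones,

$$\sum_{n=1}^\infty\frac{|c_n|}{n}\le(r-1)\|g-g^*\|^2. \tag{3.1}$$

To deduce those upper bounds, take $\|g\|=1$ and $m=\lceil\log N\rceil$. Since $\delta_n\le\sqrt r\,\|V_n\|$, (2.5) and (3.1) give

$$\sum_{m<n\le N}\frac{\delta_n+|c_n|}{n}\le r-1+\sqrt{r/m}.$$

Some $n\le N$ therefore has $\delta_n+|c_n|\le(r-1+o(1))/\log N$, uniformly over all problems.

The lower bounds come from a single construction, which turns a probability distribution into a family of cones. For a real random variable $\xi$, put

$$T=\cot(\pi/r),\qquad h(u)=E(\cos\xi u+T\sin\xi u),\qquad \Gamma=E\,\frac{1-T\xi}{1+\xi^2}. \tag{3.2}$$

**Theorem 3.3.** Let $r\ge2$. Suppose that $E|\xi|<\infty$, that $h(u)\ge e^{-u}$ for all $u\ge0$, and that $0<\kappa<|\Gamma|$. For every sufficiently large $N$ there are $r$ finitely generated cones in some $R^d$, and a vector $g\ne0$, such that

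$$\operatorname{sign}(\Gamma)\,c_n\ge\frac{\kappa\|g\|^2}{\log N},\qquad n=1,\ldots,N. \tag{3.3}$$

One may take $d\le C\log\log N$, where $C$ depends only on $r$, $\kappa$, and the law of $\xi$. If $\xi\equiv0$, one may take $d=2r+4$.

It follows that $\liminf\epsilon\log N_r(\epsilon)\ge|\Gamma|$. When $\Gamma<0$, the same is true of $N_r^+(\epsilon)$. Theorems 3.2 and 3.3 are proved in the Appendix, and the required distributions are given next.

## 4. EXAMPLES AND APPLICATIONS

### 4.1 Two Cones

Take $r=2$ and $\xi\equiv0$. Then $h\equiv1$ and $\Gamma=1$. Theorem 3.3 gives two polyhedral cones in $R^8$ with $c_n\ge(1-o(1))\|g\|^2/\log N$ throughout the first $N$ cycles. In particular, the constant in (3.1) is best possible for $r=2$. Appending copies of the whole space as further cones gives the lower bound $1$ in Theorem 3.1(a) for every $r$.

### 4.2 Four or More Cones

Let $r\ge4$, $\theta=2/r$, and $w=(9^\theta-4^\theta)^{-1}$. Put $w_1=1$, $w_4=w$, $w_9=-w$, and

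$$B(\xi)=\sum_{a\in\{1,4,9\}}\frac{w_aa^\theta}{a^2+\xi^2},\qquad f(\xi)=\frac{2\sin(\pi/r)}{\pi}\,\xi^{1-\theta}B(\xi),\quad \xi>0.$$

We have $\sum w_aa^\theta=0$, and the only negative term of $B$ has the largest denominator. Hence $f>0$ and $f(\xi)=O(\xi^{-3-\theta})$.

Write $\mathrm i=\sqrt{-1}$. For $\xi>0$ the principal branch satisfies

$$(-\mathrm i\xi)^{1-\theta}=\xi^{1-\theta}\sin(\pi/r)(1-\mathrm iT).$$

Consequently, for bounded $\Phi$ with $\Phi(-\xi)=\overline{\Phi(\xi)}$,

$$\int_0^\infty\operatorname{Re}\{(1-\mathrm iT)\Phi(\xi)\}f(\xi)\,d\xi=\frac1\pi\int_{-\infty}^\infty(-\mathrm i\xi)^{1-\theta}\Phi(\xi)B(\xi)\,d\xi. \tag{4.1}$$

We evaluate the right side by residues in the upper half plane, where the fractional power is analytic.

For $\Phi(\xi)=e^{\mathrm i\xi u}$ with $u\ge0$, the pole at $\mathrm ia$ contributes $w_ae^{-au}$. The case $u=0$ shows that $f$ is a probability density. It has a finite mean, and

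$$h(u)=e^{-u}+w(e^{-4u}-e^{-9u})\ge e^{-u},\qquad u\ge0.$$

For $\Phi(\xi)=(1+\mathrm i\xi)^{-1}$, the left side of (4.1) is $\Gamma$, and there is a further pole at $\mathrm i$. The term with index $a$ contributes $w_aG(a)$, where

$$G(a)=\frac1{1-a}+\frac{2a^\theta}{a^2-1},$$

and $G(1)=\theta-\frac12$ by continuity. Thus

$$\Gamma=\theta-\frac12+w\left\{\frac{2\cdot4^\theta-5}{15}-\frac{9^\theta-5}{40}\right\}.$$

The expression in braces increases on $0\le\theta\le\frac12$, since its derivative is at least $4^\theta(\frac2{15}\log4-\frac3{80}\log9)>0$. At $\theta=\frac12$ it equals $-1/60$. Convexity gives $9^\theta-4^\theta\le2\theta$ on the same interval, so $w\ge r/4$. Therefore

$$\Gamma\le-r/240.$$

Theorem 3.3 now supplies the remaining lower bounds in Theorem 3.1.

### 4.3 The Dimension Must Grow

The dimension in Section 4.2 has the smallest possible order in $N$. Suppose that $\|g\|=1$, $0<\kappa\le1$, and $-c_n\ge\kappa/L$ for all $n\le N$, where $L=\log N$. With $b=20r/\kappa$, we claim that

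$$L\le(2+4\log b)(1+2b)^{rd}. \tag{4.2}$$

For fixed $r$ and $\kappa$, this forces $d$ to be at least of order $\log\log N$.

By (2.5) and Hardy's inequality (stated in the Appendix),

$$\sum_n n^{-1}\{n\|V_n\|^2+\|Y_n\|^2/n\}\le5.$$

Call $n\le N$ *regular* if the quantity in braces is at most $10/L$. The sum of $1/n$ over regular $n$ is at least $L/2$. Since $|A(Y,V)|\le r\|Y\|\|V\|$, (2.6) shows that each regular $n$ satisfies

$$\frac\kappa r\sqrt{\frac n{10L}}\le\|Y_n\|\le\sqrt{\frac{10n}L},\qquad \|Y_n\|\|V_n\|\le\frac{10}L.$$

If $m\ge b^2n$ and both are regular, then $\|Y_m\|\ge2\|Y_n\|$. Also $A(Y_m,V_n)\ge c_n$ by (2.7). Hence

$$A\left(\frac{Y_m}{\|Y_m\|}-\frac{Y_n}{\|Y_n\|},V_n\right)\ge\frac{|c_n|}{2\|Y_n\|},$$

and the two unit vectors are at least $1/b$ apart.

The reciprocals of the integers in $[n,b^2n)$ sum to at most $1+2\log b$. A greedy selection therefore yields at least $L/(2+4\log b)$ unit vectors in $R^{rd}$ at mutual distances at least $1/b$. A comparison of volumes gives (4.2).

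### 4.4 Simultaneous Projections

The simultaneous form of the algorithm (Gaffke and Mathar 1989) applies the two-cone algorithm to $(g,\ldots,g)$, using $K_1\times\cdots\times K_r$ and the diagonal of $R^{rd}$. Apply Theorem 3.1(b) there with tolerance $\epsilon/\sqrt r$. The common component of the iterate then passes (2.4) within a number of cycles polynomial in $r$ and $1/\epsilon$. On the problems of Section 4.2, the cyclic form takes exponentially many cycles to pass the same test.

## APPENDIX

We use two inequalities from Hardy, Littlewood, and Pólya (1952, Theorems 326 and 319). The first is Hardy's inequality,

$$\sum_n\Big(n^{-1}\sum_{m\le n}a_m\Big)^2\le4\sum_na_n^2.$$

The second says that a nonnegative kernel $k(t,\tau)$, homogeneous of degree $-1$, defines an operator on $L^2(0,\infty)$ with norm at most $\int_0^\infty k(1,\tau)\tau^{-1/2}d\tau$.

**Proof of Theorem 3.2.** Let $\sigma_i^2=\sum_n\|v_{n,i}\|^2$. By (2.6), the Cauchy–Schwarz inequality, and Hardy's inequality,

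$$\sum_n\frac{|c_n|}n\le\sum_{i<j}\sum_n\frac{\|y_{n,i}\|}n\|v_{n,j}\|\le2\sum_{i<j}\sigma_i\sigma_j\le(r-1)\sum_i\sigma_i^2.$$

Now apply (2.5). ∎

**Proof of Theorem 3.1(b).** We average (2.7) against a positive kernel and check the resulting quadratic form one frequency at a time. This follows the idea of the multiplier method of Zames and Falb (1968), here in logarithmic time. We may assume $r=3$, by appending the whole space if necessary, and $\|g\|=1$. All constants in this proof are absolute.

*Step 1: Averaging.* For $n-1<t\le n$, set $V(t)=V_n$ and $c(t)=c_n$. Let $Y(t)=\int_0^tV$ and $S(y_1,y_2,y_3)=y_1+y_2+y_3$. Then

$$\int_0^\infty\|V\|^2\le1,\qquad \|V(t)\|\le1,\qquad \|Y(t)\|\le\sqrt t,\qquad \|SY(t)\|\le2\min(t,1).$$

Equation (2.6) gives $c(t)=A(Y(t),V(t))+O(\|V(t)\|^2)$. Linear interpolation in (2.7) gives, for $\tau\ge t$,

$$A(Y(\tau)-Y(t),V(t))\ge\frac12\int_t^\tau\|V\|^2-C\|V(t)\|^2.$$

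The last term accounts for the part of $[t,\tau]$ before $\lceil t\rceil$.

Average over $\tau>t$ with probability density $\frac23t^{2/3}\tau^{-5/3}$. The mean of $Y(\tau)-Y(t)$ is

$$F(t)=t^{2/3}\int_t^\infty\tau^{-2/3}V(\tau)\,d\tau.$$

With $U=Y-F/3$, we obtain

$$c(t)\ge A(U(t),V(t))+\frac16t^{2/3}\int_t^\infty\tau^{-2/3}\|V(\tau)\|^2d\tau-C\|V(t)\|^2. \tag{A.1}$$

Since $\|F\|\le\sqrt{3t}$, $\|SF\|\le2$, and $F'=2F/(3t)-V$, we have

$$\|U\|\le C\sqrt t,\qquad \|SU\|\le C,\qquad \|U'\|\le C(\|V\|+t^{-1/2}). \tag{A.2}$$

Fix $t_1\ge1$ and let $\phi(t)=\min(t/t_1,t_1/t)^{1/100}$. We shall integrate (A.1) against $\phi(t)\,dt/t$.

*Step 2: Removal of the mean component.* For $Y=(y_1,y_2,y_3)$, define the complex vector

$$\hat Y=(y_1-y_3)/\sqrt2+\mathrm i(y_1-2y_2+y_3)/\sqrt6.$$

It represents the orthogonal projection of $Y$ onto $\{SY=0\}$, so $\|\hat Y\|\le\|Y\|$. Direct calculation shows that on this subspace $A$ equals

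$$\hat A(\hat Y,\hat V)=\tfrac12\operatorname{Re}\Big\{(1+\mathrm i/\sqrt3)\sum_j\hat Y_j\overline{\hat V_j}\Big\}.$$

By bilinearity there is a linear map $\Lambda$, with norm bounded independently of $d$, such that

$$A(U,V)=\hat A(\hat U,\hat V)+(\Lambda U,SV)+O(\|SU\|\|V\|).$$

Since $\phi(t)\le(t/t_1)^{1/100}$, the last term here and the last term of (A.1) both have weighted integrals of size $O(t_1^{-1/100})$.

For the middle term, use $SV=(SY)'$ and integrate by parts. The boundary terms vanish, and (A.2) bounds the result in absolute value by

$$Ct_1^{-1/100}\int_0^\infty t^{1/100}\{t^{-3/2}+t^{-1}\|V(t)\|\}\min(t,1)\,dt=O(t_1^{-1/100}).$$

Put $W=\sqrt\phi\,\hat V$, and write $\|W\|_2$ for its norm in $L^2(0,\infty)$. For the integral term of (A.1), we change the order of integration and use $\phi(t)\ge(t/\tau)^{1/100}\phi(\tau)$ for $t\le\tau$. Altogether,

$$\int_0^\infty\frac{\phi c}t\,dt\ge\int_0^\infty\hat A\Big(\frac{\sqrt\phi\,\hat U}t,W\Big)dt+\frac{\|W\|_2^2}{4.06}-Ct_1^{-1/100}. \tag{A.3}$$

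*Step 3: Positivity.* Define

$$(HW)(t)=\frac1t\int_0^tW(\tau)\,d\tau-\frac13t^{-1/3}\int_t^\infty\tau^{-2/3}W(\tau)\,d\tau.$$

The operator $H$ multiplies $t^{(-1+\mathrm i\xi)/2}$ by $2/(1+\mathrm i\xi)-2/(1-3\mathrm i\xi)$. By Plancherel's theorem in the variable $\log t$, the form $\int\hat A(HW,W)+\frac14\|W\|_2^2$ has multiplier $\operatorname{Re}\{(1+\mathrm i/\sqrt3)\mu(\xi)\}$, where

$$\mu(\xi)=\frac14+\frac1{1+\mathrm i\xi}-\frac1{1-3\mathrm i\xi}.$$

Writing $p=1+3\xi^2$, we find

$$\operatorname{Re}\mu=\frac{p^2/4+9\xi^2}{p^2+4\xi^2}\ge\frac14,\qquad |\operatorname{Im}\mu|=\frac{4p|\xi|}{p^2+4\xi^2}\le\frac43\operatorname{Re}\mu.$$

The multiplier is therefore at least $\frac14\{1-4/(3\sqrt3)\}>0.057$. This is where the number of cones matters: $1/\sqrt3=\cot(\pi/3)$ is less than $3/4$, whereas $\cot(\pi/4)$ is not.

The function $\sqrt\phi\,\hat U/t$ is obtained from $HW$ by inserting the factor $\{\phi(t)/\phi(\tau)\}^{1/2}$ in both integrals. This factor differs from $1$ by at most $\max(t/\tau,\tau/t)^{1/200}-1$. The kernel inequality gives

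$$\|\sqrt\phi\,\hat U/t-HW\|_2\le\Big(\frac2{99}+\frac6{97}\Big)\|W\|_2\le\frac{\|W\|_2}{12}.$$

The form $\hat A$ has norm $1/\sqrt3$, and

$$\frac1{12\sqrt3}+\Big(\frac14-\frac1{4.06}\Big)<0.057.$$

Hence the first two terms on the right of (A.3) have a nonnegative sum, and

$$\int_0^\infty\frac{\phi(t)c(t)}t\,dt\ge-Ct_1^{-1/100}. \tag{A.4}$$

*Step 4: Conclusion.* Let $N\ge5$ and $t_1=N^{2/3}$. Outside $J=[N^{1/3},N]$ we have $\phi\le N^{-1/300}$. Theorem 3.2 gives $\int_1^\infty|c|\,dt/t\le4$, and the integral in (A.4) over $(0,1)$ is $O(t_1^{-1/100})$. Therefore

$$\int_J\phi c\,dt/t\ge-CN^{-1/300}.$$

Suppose (2.4) fails for every $n\le N$. For each such $n$, either $c_n<-\epsilon$ or $2\|V_n\|^2\ge\delta_n^2>\epsilon^2$. Since $|c_n|\le2$, both cases give

$$c_n\le-\epsilon+6\|V_n\|^2/\epsilon^2.$$

Also $\int_J\phi\,dt/t=200(1-N^{-1/300})\ge1$. It follows that

$$\epsilon\le6\epsilon^{-2}N^{-1/3}+CN^{-1/300}.$$

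This is false once $N$ exceeds a sufficiently large multiple of $\epsilon^{-300}$. ∎

For Theorem 3.3 we first replace $\xi$ by a short list of frequencies. The sampling argument is the one used for random Fourier features by Rahimi and Recht (2007).

**Lemma A.1.** Let $\xi$ satisfy the assumptions of Theorem 3.3, let $0<\eta<1/4$, and let $N$ be large. There are $M\le C\log\log N$ numbers $\xi_1,\ldots,\xi_M$ in $[-C,C]$ with the following property. If $\tilde h$ and $\tilde\Gamma$ are defined by (3.2) from their empirical distribution, then

$$\frac{e^v\tilde h(v)-1}{e^v-1}\ge2\eta\quad(0<|v|\le\log N),\qquad |\tilde\Gamma-\Gamma|\le(9+8T)\eta. \tag{A.5}$$

The constant $C$ does not depend on $N$. If $\xi\equiv0$, one may take $M=1$.

*Proof.* The last statement is immediate. In general, $h(v)+h(-v)\le2$, so for $v<0$ we have $h(v)\le2-e^v\le e^{-v}$. Thus the ratio in (A.5), formed with $h$, is nonnegative for every $v\ne0$.

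Replace $\xi$ by $0$ with probability $4\eta$. The new function $h_1=(1-4\eta)h+4\eta$ has ratio at least $4\eta$, and $\Gamma$ changes by at most $8(1+T)\eta$. Since $e^v\min(1,|v|)\le2|e^v-1|$, it remains to approximate, within $\eta$, the new expectations of $(1-T\xi)/(1+\xi^2)$ and of all the functions

$$\chi_v(\xi)=\frac{\cos\xi v+T\sin\xi v-1}{\min(1,|v|)},\qquad 0<|v|\le\log N.$$

These functions are bounded in absolute value by $(2+T)(1+|\xi|)$. Replacing values of $\xi$ beyond a sufficiently large constant by $0$ therefore changes every expectation by at most $\eta/2$.

After this truncation, $\chi_v$ is uniformly bounded and uniformly Lipschitz in $v$ on each half line. It thus suffices to obtain accuracy $\eta/4$ for $O(\log N)$ bounded functions. By Hoeffding's (1963) inequality, the mean of $M$ independent samples misses any one of these targets with probability at most $2e^{-c'M}$, where $c'>0$ does not depend on $N$. Some sample of size $O(\log\log N)$ therefore meets them all. ∎

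**Proof of Theorem 3.3.** We prescribe the iterates and then fit cones to them, in the spirit of the interpolation method of Taylor, Hendrickx, and Glineur (2017). Fix a small $\eta>0$ and take the frequencies of Lemma A.1. Constants may depend on $r$, $\eta$, and the law of $\xi$, but not on $N$.

*Step 1: A curve.* Regard $\mathbb C^M$ as $R^{2M}$, with inner product $(z,z')=\operatorname{Re}\sum z_j\overline{z_j'}$. Put $s_j=(1+\mathrm i\xi_j)/2$ and $\omega=e^{-2\pi\mathrm i/r}$, and define

$$Z(t)=M^{-1/2}\big(t^{s_j}/s_j\big)_{j=1}^M,\qquad Q(t)=\sum_{l=0}^{r-1}\omega^{-l}Z(t-l/r).$$

The $m$th derivative of $Z$ has norm $O(t^{1/2-m})$ for $0\le m\le3$. Moreover,

$$\sum_l\omega^{-l}=0,\qquad -\sum_l\frac lr\,\omega^{-l}=\frac1{1-\omega^{-1}}=\frac{1+\mathrm iT}2.$$

Taylor's theorem, applied to $Z$ and to $Z'$, gives for $t\ge2$

$$Q=Q_0+E_0,\qquad Q_0=\tfrac12(1+\mathrm iT)Z',\qquad \|E_0\|=O(t^{-3/2}),\qquad \|E_0'\|=O(t^{-5/2}).$$

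Direct calculation gives

$$(Z(t),Q_0(t))=\tilde\Gamma,\qquad (Z'(\sigma),Q_0(t))=\frac{\tilde h(\frac12\log(\sigma/t))}{2\sqrt{\sigma t}}. \tag{A.6}$$

Let $t_0\ge2$. For $t,\tau\in[t_0,t_0+N]$, put $u=\frac12\log(\tau/t)$ and

$$D(\tau,t)=\int_t^\tau(Z'(\sigma),Q(t)-Q(\sigma))\,d\sigma.$$

Substitute $\sigma=te^{2v}$. By (A.5) and (A.6), for either sign of $u$, the contribution of $Q_0$ is

$$\int_0^u\{e^v\tilde h(v)-1\}\,dv\ge2\eta(e^u-1-u).$$

We also have $\|Z'(\sigma)\|=\sigma^{-1/2}$ and $\|E_0(t)-E_0(\sigma)\|\le Ct_0^{-1}|t^{-1/2}-\sigma^{-1/2}|$, with $C$ independent of $t_0$. The contribution of $E_0$ is thus at most $2Ct_0^{-1}(e^u-1-u)$ in absolute value. Fix $t_0$, independently of $N$, so large that

$$D(\tau,t)\ge\eta(e^u-1-u). \tag{A.7}$$

*Step 2: A plane for each cone.* Put $t_k=t_0+k/r$ and $\lambda=(1-2\eta)/\log N$. For $i=1,\ldots,r$ and $t\in[t_0,t_0+N]$, define

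$$\gamma_i(t)=(Z(t)-Z(t_{i-r}),Q(t)),\qquad \rho(t)=1-\eta-2\lambda\int_{t_0}^t(Z',Q).$$

By Step 1,

$$\gamma_i(t)=\tilde\Gamma+O(t^{-1/2}),\qquad \rho(t)=1-\eta-\lambda\log(t/t_0)+O(\lambda), \tag{A.8}$$

while $\gamma_i'=O(1/t)$ and $\rho'=O(\lambda/t)$. For large $N$, therefore, $\rho$ stays in $[\eta/2,1-\eta/2]$, and we may define the plane curve

$$\alpha_i=\Big(\rho+\lambda\gamma_i,\ \sqrt{\rho-(\rho+\lambda\gamma_i)^2}\Big).$$

With $a_0=(1,0)$, it satisfies

$$\|\alpha_i\|^2=\rho,\qquad (a_0-\alpha_i,\alpha_i)=\lambda\gamma_i, \tag{A.9}$$

and

$$\alpha_i=\big(\rho,\sqrt{\rho(1-\rho)}\big)+O(\lambda),\qquad \|\alpha_i'\|=O(\lambda/t). \tag{A.10}$$

*Step 3: The iterates.* Number the individual projections by $k=1,\ldots,rN$. When $k\equiv i\pmod r$, with $1\le i\le r$, set

$$z_k=\omega^k\{Z(t_k)-Z(t_{i-r})\},\qquad a_k=\alpha_i(t_k).$$

For $k\le0$ set $z_k=0$ and $a_k=a_0$. For $k\ge0$ set $q_k=-\omega^kQ(t_k)$. The definition of $Q$ gives $q_k+z_k=q_{k-1}+z_{k-r}$.

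We define two sequences in $\mathbb C^M\times(R^2)^r$.

- The vector $p_k$ has first component $\sqrt\lambda\,q_k$. Its component in plane $j$ is $a_l$, where $l$ is the largest integer not exceeding $k$ with $l\equiv j$.
- For $k\equiv i$, the vector $y_k$ has first component $\sqrt\lambda\,z_k$. Its component is $a_0-a_k$ in plane $i$ and zero in the other planes.

Then $y_k=0$ for $k\le0$, and

$$p_k+y_k=p_{k-1}+y_{k-r},\qquad 1\le k\le rN. \tag{A.11}$$

Let $g=p_0$, and let $K_i$ be generated by the $p_k$ with $k\equiv i$ and $1\le k\le rN$. We claim that for $k\equiv l$ in this range,

$$(y_l,p_k)\le0,\qquad\text{with equality if }l=k. \tag{A.12}$$

Given the claim, (2.1), (A.11), and induction show that the $p_k$ are exactly the iterates of the algorithm.

To prove it, let $u=\frac12\log(t_l/t_k)$. By (A.9),

$$(a_0-a_l,a_k)=\lambda\gamma_i(t_k)+\tfrac12\{\rho(t_k)-\rho(t_l)\}+\tfrac12\|a_k-a_l\|^2.$$

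Also $(z_l,q_k)=-\gamma_i(t_k)-(Z(t_l)-Z(t_k),Q(t_k))$. Consequently

$$(y_l,p_k)=\lambda(z_l,q_k)+(a_0-a_l,a_k)=-\lambda D(t_l,t_k)+\tfrac12\|a_k-a_l\|^2. \tag{A.13}$$

This vanishes when $l=k$.

Suppose first that $u\le-u_0$, where $u_0$ is a large constant. Write $\rho_l=\rho(t_l)$ and $\rho_k=\rho(t_k)$. Then $(z_l,q_k)=O(1)$, and $\rho_l-\rho_k=2\lambda|u|+O(\lambda)>0$. By (A.10), up to $O(\lambda)$ the term $(a_0-a_l,a_k)$ equals

$$-\frac{(\rho_l-\rho_k)\sqrt{(1-\rho_l)\rho_k}}{\sqrt{(1-\rho_l)\rho_k}+\sqrt{\rho_l(1-\rho_k)}}\le-\frac\eta2(\rho_l-\rho_k),$$

since the denominator is at most $1$. The middle expression in (A.13) is thus at most $-\eta\lambda|u|+O(\lambda)$. We fix $u_0$, independently of $N$, so that this is negative.

If instead $u\ge-u_0$, then $e^u-1-u\ge\frac12e^{-u_0}u^2$. By (A.7) and (A.10), the last expression in (A.13) is at most

$$-\tfrac12\lambda\eta e^{-u_0}u^2+C\lambda^2u^2.$$

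This is nonpositive for large $N$, because $\lambda\to0$. The claim follows.

*Step 4: The gap.* For this problem $\|g\|^2=r+O(\lambda)$. By (A.8) and (A.9), for $1\le n\le N$,

$$c_n=\lambda(q_0-q_{rn},q_{rn})+\lambda\sum_{i=1}^r\gamma_i(t_{r(n-1)+i})=\lambda\{r\tilde\Gamma+O(n^{-1/2})\}. \tag{A.14}$$

To control the early cycles, take the Cartesian product with a problem in one more plane. There the first cone is the line spanned by $(1,1)$, the second is the line spanned by $(1,0)$, and any others are the whole plane. Use the data $(\sqrt\eta,0)$ if $\Gamma>0$ and $(0,\sqrt\eta)$ if $\Gamma<0$. In both cases the $n$th cycle ends at $(2^{-n}\sqrt\eta,0)$. The algorithm acts separately on the two factors, so this adds to $c_n$ a term with the sign of $\Gamma$ and magnitude at least $\eta4^{-n}$.

Choose $n_1$, independently of $N$, so that the remainder inside the braces in (A.14) is at most $\eta$ in absolute value for $n\ge n_1$. For $n_1\le n\le N$ and small $\eta$, the product problem satisfies

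$$\frac{\operatorname{sign}(\Gamma)\,c_n\log N}{\|g\|^2}\ge\frac{(1-2\eta)\{r|\Gamma|-r(9+8T)\eta-\eta\}}{r+\eta+o(1)}.$$

The right side exceeds $\kappa$ if $\eta$ was chosen small enough and $N$ is large. For $n<n_1$ we have $\operatorname{sign}(\Gamma)c_n\ge\eta4^{-n_1}-O(\lambda)$, which also gives (3.3) for large $N$. The cones are finitely generated, and the dimension is $2M+2r+2$. ∎
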